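\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
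\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Imry--Ma phenomenon with a mean-field spin glass interaction]{The Imry--Ma phenomenon for lattice spin systems with a mean-field spin glass interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Issa proved that the free energy of a convex mean-field spin glass is differentiable in the field conjugate to a Mattis magnetization. We ask whether this remains true when the sites fill a box of $\Z^\nu$ and also interact at finite range. We work with bounded spins, magnetizations linear in the spins, and mixed $p$-spin Hamiltonians whose covariance depends on the scalar overlap, with the usual self-overlap correction. For $\nu\leq2$, the answer is yes for every bounded translation-covariant finite-range interaction and every nonzero strength of the spin glass. In particular, arbitrarily weak Sherrington--Kirkpatrick couplings destroy the spontaneous magnetization of the planar Ising ferromagnet at every temperature. For the nearest-neighbor $O(D)$ ferromagnet with $D\geq2$, spin glasses of this class destroy the magnetization for all $\nu\leq4$. For the Ising ferromagnet with $\nu\geq3$, at any temperature below the critical one, the answer is no for weak couplings: the spontaneous magnetization tends to its unperturbed value as their strength tends to zero.
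\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Preamble}

We investigate whether a mean-field spin glass interaction can remove a first-order phase transition from a lattice system. The question comes from the work of Chen and Issa \cite{CI}. Their large deviation principle (LDP) for Mattis magnetizations rests on the differentiability of the limit free energy in every linear tilt, which they deduce from the smoothness of the free energy of a single spin. If neighboring spins interact, the single spin is replaced by an infinite lattice system, whose magnetization can jump. We show that the fate of the jump is decided by the dimension of the lattice.

The basic example is the following. Let $\Lambda_n=\{1,\dots,n\}^\nu$, $N=n^\nu$, and
\begin{equation}\label{e.example}
E_N(\sigma)=\beta\sum_{i\sim j}\sigma_i\sigma_j+\sqrt{\frac{2t}{N}}\sum_{i,j\in\Lambda_n}W_{ij}\sigma_i\sigma_j,\qquad\forall\sigma\in\{-1,1\}^{\Lambda_n}.
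\end{equation}
Here $\beta,t\geq0$, the first sum is over nearest-neighbor edges of $\Lambda_n$, and the $W_{ij}$ are independent standard Gaussians. Under the Gibbs measure $\la\cdot\ra_N$ with weights $e^{E_N}$, the magnetization $m_N=\frac1N\sum_i\sigma_i$ almost surely satisfies an LDP at speed $N$ with a deterministic convex rate function $I$ (Proposition~\ref{p.ldp}). The zero set of $I$ is an interval $[-m_*,m_*]$, and $m_*=m_*(\beta,t)$ is the spontaneous magnetization. For $\nu\geq2$, it is classical that $m_*(\beta,0)>0$ when $\beta$ exceeds the critical value $\beta_c$. For this example, our results read as follows.

\begin{theorem}\label{t.example}
Consider the model \eqref{e.example}.
\begin{enumerate}
\item If $\nu=2$, then for every $\beta\geq0$ and $t>0$, the function $I$ is strictly convex on its domain and $m_*(\beta,t)=0$. Hence, almost surely, for every $\delta>0$,
\[
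\limsup_{n\to\infty}\frac1N\log\la\one_{\{|m_N|\geq\delta\}}\ra_N<0.
\]
\item If $\nu\geq3$, then $\lim_{t\to0}m_*(\beta,t)=m_*(\beta,0)>0$ for every $\beta>\beta_c$.
\end{enumerate}
\end{theorem}

The same dependence on the dimension was predicted by Imry and Ma \cite{IM} for systems in a random field. Their prediction was proved by Aizenman and Wehr \cite{AW} for $\nu\leq2$, and for $\nu\leq4$ under a continuous symmetry; rates were obtained by Dario, Harel and Peled \cite{DHP}. Order in the random field Ising model for $\nu\geq3$ is due to Imbrie \cite{Imb} and to Bricmont and Kupiainen \cite{BK}. Ding and Zhuang \cite{DiZh} found a Peierls argument for it, which Ding, Liu and Xia \cite{DLX} extended to all $\beta>\beta_c$. These results do not apply to \eqref{e.example}. It contains no random field, each realization of it is invariant under $\sigma\mapsto-\sigma$, and its Gibbs measure has no Markov property.

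Comets, Guerra and Toninelli \cite{CGT} studied \eqref{e.example} in an external field. They proved that the free energy converges and, when both interactions are weak, expressed the limit through a random field Ising model. A replica analysis of sparse random graphs combined with dense couplings is in \cite{RS}. Ferromagnetic interactions of mean-field type are treated in \cite{WKC,HBC,CI}, and non-convex spin glasses with independent spins in \cite{BCHIM}. None of these works addresses the ordered phase of a lattice model.

Our argument in low dimensions is that a magnetized state produces the random field that destroys it. We cut the lattice into blocks and apply \cite{CI}, with each block as one vector spin. We then show that an optimal path $p$ in the resulting Parisi formula satisfies
\[
p(0)\geq m^2,
\]
where $m$ is the magnetization, whatever the size of the blocks. The value $p(0)$ governs the part of the cavity field shared by all states, and this part is a quenched i.i.d.\ Gaussian field. We integrate out the rest of the cascade and apply a form of the Aizenman--Wehr argument that needs no Gibbs states. A jump of the magnetization has a nonzero value on at least one side, so no jump is possible. No assumption on replica symmetry is needed.

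For $\nu\geq3$, we combine the disorder flip of \cite{DiZh} with Pisztora's coarse graining \cite{Pis}, as was done in \cite{DLX} for random fields. To handle the mean-field Hamiltonian, we prove a Peierls estimate for the pure model that holds against any nonnegative function of the spins off the contour (Lemma~\ref{l.peierls}).

\subsection{Setting}

Fix integers $\nu,D,L\geq1$. Let $P_1$ be a probability measure on the closed unit ball of $\R^D$ whose support lies in no affine hyperplane. For $\sigma,\sigma'\in(\R^D)^{\Lambda_n}$, write $\sigma\cdot\sigma'=\sum_i\sigma_i\cdot\sigma'_i$ and $|\sigma|^2=\sigma\cdot\sigma$. Let
\[
\xi(r)=\sum_{k\geq\kappa}c_kr^k,\qquad \kappa\geq2,\quad c_\kappa>0,\quad c_k\geq0,
\]
be an entire function, and set $\theta(r)=r\xi'(r)-\xi(r)$. The spin glass interaction is a centered Gaussian field with
\begin{equation}\label{e.cov}
\E[H_N(\sigma)H_N(\sigma')]=N\xi\Big(\frac{\sigma\cdot\sigma'}{N}\Big).
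\end{equation}

Let $(\chi_i)_{i\in\Z^\nu}$ be i.i.d.\ vectors in $\R^L$, independent of $(H_N)$. Given a measurable $a:\R^L\to\R^D$ with $|a|\leq1$, write $a_i=a(\chi_i)$ and define the Mattis magnetization
\begin{equation}\label{e.m}
m_N=\frac1N\sum_{i\in\Lambda_n}a_i\cdot\sigma_i.
\end{equation}

The lattice interaction is specified by finitely many finite nonempty sets $R\subseteq\Z^\nu$ and bounded measurable functions $u_R$. For finite $\Lambda\subseteq\Z^\nu$, set
\[
U_\Lambda(\sigma)=\sum_R\ \sum_{i:\,i+R\subseteq\Lambda}u_R\big((\sigma_{i+j},\chi_{i+j})_{j\in R}\big).
\]
There is a constant $b$ such that, for every finite $\Lambda$ and every cube $B\subseteq\Lambda$ of side $\ell$,
\begin{equation}\label{e.b}
|U_\Lambda-U_B-U_{\Lambda\setminus B}|\leq b\,\ell^{\nu-1}.
\end{equation}

For $t\geq0$ and continuous $G:\R\to\R$, the Hamiltonian and the free energy are
\begin{gather*}
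H_N^G(\sigma)=U_{\Lambda_n}(\sigma)+NG(m_N)+\sqrt{2t}H_N(\sigma)-Nt\xi(|\sigma|^2/N),\\
F_N^G=-\frac1N\log\int e^{H_N^G(\sigma)}\,\d P_1^{\otimes\Lambda_n}(\sigma).
\end{gather*}
We denote the Gibbs measure by $\la\cdot\ra_N^G$. The last term of $H_N^G$ is the self-overlap correction used in \cite{CI}. It is constant for spins of unit length.

By the \emph{$O(D)$ ferromagnet}, we mean the case where $P_1$ is uniform on the unit sphere, $U_\Lambda=\beta\sum_{i\sim j}\sigma_i\cdot\sigma_j$ with $\beta\geq0$, and $a$ is constant and equal to the first basis vector $e_1$. For $D=1$, this is the Ising ferromagnet.

We also need the lattice system in a cascade field. Let $\cQ_\infty$ be the set of bounded increasing c\`adl\`ag paths $q:[0,1)\to\R_+$, with $q(1)=\lim_{s\uparrow1}q(s)$. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$, let $(w_i^q)_{i\in\Z^\nu}$ be independent centered $\R^D$-valued Gaussian processes with covariance $q(\alpha\wedge\alpha')\mathrm{Id}$; see \cite[Section~4]{CM}. For finite $B\subseteq\Z^\nu$ and $v\in(\R^D)^B$, define
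\begin{equation}\label{e.X}
X_B(q;v)=\E_{w,\mathfrak R}\log\iint e^{U_B(\sigma)+(v+\sqrt2w^q(\alpha))\cdot\sigma-q(1)|\sigma|^2}\,\d P_1^{\otimes B}(\sigma)\,\d\mathfrak R(\alpha).
\end{equation}
This still depends on $\chi$. For $x\in\R$, write $xa=(xa_i)_{i\in B}$ and set
\begin{gather*}
\psi_B(q;x)=-\frac1{|B|}\E X_B(q;xa),\\
\sP_B(p,x)=\psi_B(t\xi'(p);x)-t\int_0^1\theta(p(s))\,\d s,\qquad\varphi_B(x)=\sup_{p\in\cQ_\infty}\sP_B(p,x).
\end{gather*}
For a concave function $f$, we write $f^*(m)=\sup_x\{x\cdot m+f(x)\}$.

\subsection{Main results}

The objects of our theorems are provided by the next statement, which is a direct consequence of \cite{CI}.

\begin{proposition}\label{p.ldp}
As $\ell\to\infty$, the functions $\varphi_{\Lambda_\ell}$ converge uniformly to a concave $1$-Lipschitz function $\varphi$. Almost surely, for every continuous $G$, both $F_N^G$ and $\E F_N^G$ converge to $\inf\{\varphi^*-G\}$, and $m_N$ satisfies an LDP at speed $N$ under $\la\cdot\ra_N^G$ with rate function $\varphi^*-G-\inf\{\varphi^*-G\}$.
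\end{proposition}

Thus $\varphi(x)$ is the limit free energy for $G(m)=xm$, and $I=\varphi^*-\varphi(0)$ is the rate function for $G=0$.

\begin{theorem}[Rounding for $\nu\leq2$]\label{t.rounding}
Let $\nu\leq2$ and $t>0$. Then $\varphi$ is continuously differentiable, and $I$ is strictly convex on its domain. Moreover, there is a constant $C$ depending only on $\xi$ such that, whenever $0<|x-x'|\leq\sqrt t/3$,
\begin{equation}\label{e.modulus}
|\varphi'(x)-\varphi'(x')|^\kappa\leq C\Big(1+\frac b{\sqrt t}\Big)\Big(\log\log\frac{\sqrt t}{|x-x'|}\Big)^{-1/2}.
\end{equation}
\end{theorem}

Further linear tilts can be absorbed into $U$, and a concave function with partial derivatives everywhere is differentiable. So differentiability also holds jointly in the fields conjugate to several magnetizations of the form \eqref{e.m}. For $\pm1$ spins, every observable $h(\sigma_i,\chi_i)$ of \cite{CI} is affine in $\sigma_i$, and is therefore covered.

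For the $O(D)$ ferromagnet, $\varphi$ is even, and we define
\begin{equation}\label{e.mstar}
m_*(\beta,t)=\lim_{x\downarrow0}\frac{\varphi(0)-\varphi(x)}x=\inf_{x>0}\frac{\varphi(0)-\varphi(x)}x.
\end{equation}
The zero set of $I$ is then $[-m_*,m_*]$.

\begin{theorem}[Continuous symmetry]\label{t.continuous}
Consider the $O(D)$ ferromagnet with $D\geq2$ and $\nu\leq4$. For every $\beta\geq0$ and $t>0$, we have $m_*(\beta,t)=0$. More precisely, there is $C=C(\beta,t,\xi)$ such that, for $0<x\leq1/C$,
\[
\Big(\frac{\varphi(0)-\varphi(x)}x\Big)^\kappa\leq
\begin{cases}
C\,x^{1-\nu/4}&\text{if }\nu\leq3,\\
C\,(\log\log(1/x))^{-1/2}&\text{if }\nu=4.
\end{cases}
\]
\end{theorem}

In contrast, $m_*(\beta,0)>0$ for $\nu\geq3$ and large $\beta$ \cite{FSS}. For $\xi(r)=r^2$, the perturbation in Theorem~\ref{t.continuous} is $H_N=N^{-1/2}\sum_{i,j}\sigma_i\cdot W_{ij}\sigma_j$, where the $W_{ij}$ are $D\times D$ matrices with independent standard Gaussian entries. Scalar couplings $W_{ij}\,\sigma_i\cdot\sigma_j$ with $D\geq2$ do not satisfy \eqref{e.cov} and are not covered. We make no claim for $D\geq2$ and $\nu\geq5$.

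The last result shows that the restriction $\nu\leq2$ in Theorem~\ref{t.rounding} is sharp.

\begin{theorem}[Persistence of order for $\nu\geq3$]\label{t.order}
Consider the Ising ferromagnet with $\nu\geq3$ and $\beta>\beta_c$. For every $\xi$ as above,
\[
\lim_{t\to0}m_*(\beta,t)=m_*(\beta,0).
\]
In particular, for small $t$, the function $\varphi$ is not differentiable at $0$, and $I$ vanishes on an interval of positive length.
\end{theorem}

\subsection{Returning to the Ising example}

The model \eqref{e.example} is the Ising ferromagnet with $\xi(r)=r^2$, for which we can take $b=2\nu\beta$. Theorem~\ref{t.example} thus follows from Proposition~\ref{p.ldp} and Theorems~\ref{t.rounding} and~\ref{t.order}. We record two further consequences for this model when $\nu=2$ and $t>0$.

\begin{remark}[Ground states]
By \eqref{e.modulus}, for small $|x|/\sqrt t$ we have $\varphi(0)-\varphi(x)\leq|x|\,\varpi(|x|/\sqrt t)$, where the function $\varpi$ depends only on $\beta/\sqrt t$ and $\varpi(0^+)=0$. Apply this to $(\lambda\beta,\lambda^2t,\lambda x)$, divide by $\lambda$, and let $\lambda\to\infty$. Almost surely,
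\[
\limsup_{n\to\infty}\frac1N\Big(\max_\sigma\{E_N+xNm_N\}-\max_\sigma E_N\Big)\leq|x|\,\varpi(|x|/\sqrt t).
\]
Letting $x\to0$ from both sides shows that $m_N\to0$ along any sequence of maximizers of $E_N$.
\end{remark}

\begin{remark}[Absence of large ordered domains]
The magnetization does not vanish through a cancellation between large domains. Take $n$ a multiple of $\ell$, partition $\Lambda_n$ into squares $B$ of side $\ell$, and let $M_\ell=\frac1N\sum_B|\sum_{i\in B}\sigma_i|$. Bound $e^{xNM_\ell}$ by the sum of $\exp(x\sum_Bs_B\sum_{i\in B}\sigma_i)$ over the $2^{N/\ell^2}$ choices of signs $s_B$. Multiplying the spins of each $B$ by $s_B$ preserves the law of $H_N$ and changes $U$ by at most $4\beta N/\ell$. Jensen's inequality, Gaussian concentration and a union bound over the signs therefore give
\[
x\limsup_{n\to\infty}\E\la M_\ell\ra_N\leq\varphi(0)-\varphi(x)+C(1+\beta+\sqrt t)/\ell,\qquad\forall x>0.
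\]
Hence $\lim_{\ell\to\infty}\limsup_{n\to\infty}\E\la M_\ell\ra_N=0$.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{s.free} proves Proposition~\ref{p.ldp} and the bound $p(0)\geq m^2$. Section~\ref{s.low} contains the proofs of Theorems~\ref{t.rounding} and~\ref{t.continuous}. Section~\ref{s.high} proves Theorem~\ref{t.order} and is independent of Section~\ref{s.low}.

\section{Identification of the limit free energy and of a quenched cavity field}\label{s.free}

We first recall standard facts on cascades; see \cite[Theorem~2.9]{Pan} and \cite[Sections~3--5]{CM}. We have
\begin{equation}\label{e.lip}
|X_B(q;v)-X_B(q';v)|\leq|B|\,\|q-q'\|_{L^1}.
\end{equation}
Suppose that $q=q_k$ on $[\zeta_k,\zeta_{k+1})$, where $0=\zeta_0<\dots<\zeta_{K+1}=1$ and $0=q_{-1}<q_0<\dots<q_K$. Let $z_0,\dots,z_K$ be independent standard Gaussian vectors in $(\R^D)^B$. Then $X_B(q;v)=\E_{z_0}Y_0$, where
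\begin{align*}
Y_K&=\log\int\exp\Big(U_B(\sigma)+\Big(v+\sum_{k=0}^K\sqrt{2(q_k-q_{k-1})}\,z_k\Big)\cdot\sigma-q_K|\sigma|^2\Big)\d P_1^{\otimes B}(\sigma),\\
Y_{k-1}&=\zeta_k^{-1}\log\E_{z_k}e^{\zeta_kY_k},\qquad1\leq k\leq K.
\end{align*}
This recursion is additive over sets that do not interact. By \eqref{e.b} and \eqref{e.lip}, it follows that for every $q\in\cQ_\infty$ and every cube $B\subseteq\Lambda$ of side $\ell$,
\begin{equation}\label{e.add}
|X_\Lambda(q;v)-X_B(q;v_B)-X_{\Lambda\setminus B}(q;v_{\Lambda\setminus B})|\leq b\,\ell^{\nu-1}.
\end{equation}

We use \cite[Theorem~1.2 and Lemma~2.2]{CI} in the following form. Consider $\tilde N$ i.i.d.\ spins $\tau_j$ in the unit ball of a Euclidean space, whose law has a spanning support, and i.i.d.\ patterns $\tilde\chi_j$. Let $\tilde H$ be a centered Gaussian field with covariance $\tilde N\tilde\xi(\tau\tau'^{\intercal}/\tilde N)$, where $\tilde\xi$ is a power series that is convex on positive semi-definite matrices. Let $\tilde h$ be bounded and measurable, and $\tilde G$ continuous. Then the expected free energy of
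\[
\tilde N\tilde G\Big(\frac1{\tilde N}\sum_j\tilde h(\tau_j,\tilde\chi_j)\Big)+\sqrt{2t}\tilde H(\tau)-\tilde Nt\tilde\xi(\tau\tau^\intercal/\tilde N)
\]
converges to $\inf\{\tilde\varphi^*-\tilde G\}$, where
\[
\tilde\varphi(x)=\sup_{\tilde p}\Big\{\tilde\psi(t\nabla\tilde\xi(\tilde p);x)-t\int_0^1\big(\tilde p\cdot\nabla\tilde\xi(\tilde p)-\tilde\xi(\tilde p)\big)\Big\}.
\]
The supremum is over bounded increasing paths of positive semi-definite matrices. The function $\tilde\psi(\tilde q;x)$ is the expected free energy of one spin with Hamiltonian $x\cdot\tilde h+\sqrt2w(\alpha)\cdot\tau-\tilde q(1)\cdot\tau\tau^\intercal$, where $w$ is the cascade field with covariance $\tilde q(\alpha\wedge\alpha')$. Moreover, $\tilde\varphi$ is Lipschitz, concave and continuously differentiable.

\begin{proof}[Proof of Proposition~\ref{p.ldp}]
\emph{Blocks as vector spins.} Let $B=\Lambda_\ell$, and suppose first that $\ell$ divides $n$. Partition $\Lambda_n$ into $\tilde N=N/|B|$ translates of $B$, and delete the terms of $U$ that involve several blocks. This changes $F_N^G$ by at most $b/\ell$. The spins of a block, divided by $\sqrt{|B|}$, form a vector in the unit ball of $\R^{D|B|}$. The modified model is then of the form above, with
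\[
\tilde\xi(A)=|B|\xi(\tr A),\quad\tilde h=\frac1{|B|}\Big(U_B,\sum_{i\in B}a_i\cdot\sigma_i\Big),\quad\tilde G(u,m)=|B|(u+G(m)).
\]
Since $\nabla\tilde\xi(A)=|B|\xi'(\tr A)\mathrm{Id}$, the functional defining $\tilde\varphi$ depends only on $p=\tr\tilde p$. Hence $\Phi(y,x)=|B|^{-1}\tilde\varphi(|B|y,|B|x)$ is the function $\varphi_B(x)$ with $U$ replaced by $yU$. In particular,
\begin{equation}\label{e.C1}
\text{$\varphi_B$ is concave and continuously differentiable.}
\end{equation}
It is $1$-Lipschitz because each $\sP_B(p,\cdot)$ is. The expected free energy per site of the modified model converges to $\inf_{u,m}\{\Phi^*(u,m)-u-G(m)\}$. As $\Phi^*$ has bounded domain, the convex function $m\mapsto\inf_u\{\Phi^*(u,m)-u\}$ is lower semicontinuous. Its Legendre transform is $-\Phi(1,\cdot)$, so it equals $\varphi_B^*$. The limit is thus $\inf\{\varphi_B^*-G\}$.

\emph{Large blocks.} For general $n$, let $n'=\ell\lfloor n/\ell\rfloor$. The Hamiltonians in $\Lambda_n$ and $\Lambda_{n'}$ have means and covariances, given $\chi$, that differ by $o(N)$ uniformly. By Gaussian interpolation, their expected free energies differ by $o(1)$. Therefore
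\[
\limsup_{n\to\infty}\big|\E F_N^G-\inf\{\varphi_{\Lambda_\ell}^*-G\}\big|\leq b/\ell.
\]
Taking $G$ linear gives $|\varphi_{\Lambda_\ell}-\varphi_{\Lambda_{\ell'}}|\leq b/\ell+b/\ell'$. So $\varphi_{\Lambda_\ell}$ converges uniformly to some $\varphi$, and $\E F_N^G\to\inf\{\varphi^*-G\}$.

\emph{Almost sure statements.} For Lipschitz $G$, Gaussian concentration in $H_N$ and the bounded differences inequality in $\chi$ show that $F_N^G-\E F_N^G\to0$ almost surely. Since $|F_N^G-F_N^{G'}|\leq\sup_{[-1,1]}|G-G'|$, this holds on one event of full measure for all continuous $G$. On this event, for every bounded continuous $f$,
\[
\frac1N\log\la e^{Nf(m_N)}\ra_N^G=F_N^G-F_N^{G+f}\to\sup\{f+G-\varphi^*\}+\inf\{\varphi^*-G\}.
\]
As in \cite{CI}, the LDP follows from \cite[Theorem~4.4.13]{DZ}.
\end{proof}

Since $\theta'(r)=r\xi''(r)$, the bound \eqref{e.lip} shows that $\sP_B(\min(p,1),x)\geq\sP_B(p,x)$. The paths bounded by $1$ form a compact subset of $L^1$, so $\sP_B(\cdot,x)$ has a maximizer. The next lemma is a one-sided analogue of the stationarity condition for Parisi measures, for which see \cite{AC}. We will use that its conclusion is independent of $B$ and $U$.

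\begin{lemma}\label{l.field}
Let $t>0$. If $p$ maximizes $\sP_B(\cdot,x)$, then $p(0)\geq(\partial_x\sP_B(p,x))^2$.
\end{lemma}

\begin{proof}
Let $q$ be a step path as above, and take $v=xa$. Set $Z_k=\prod_{j=1}^ke^{\zeta_j(Y_j-Y_{j-1})}$, so that $\E Z_k=1$. Differentiating the recursion and using Gaussian integration by parts, we get, for $0\leq k\leq K$,
\[
\partial_{q_k}\psi_B=\frac{\zeta_{k+1}-\zeta_k}{|B|}\E\big[Z_k|\nabla_vY_k|^2\big],\qquad\partial_x\psi_B=-\frac1{|B|}\E\big[Z_k\,a\cdot\nabla_vY_k\big].
\]
For $k=K$, the self-overlap term is canceled by the derivative of $-q_K|\sigma|^2$. As $\sum_{i\in B}|a_i|^2\leq|B|$, the Cauchy--Schwarz inequality gives $\partial_{q_k}\psi_B\geq(\zeta_{k+1}-\zeta_k)(\partial_x\psi_B)^2$. Hence, for step paths $q\leq q'$ with the same $\zeta_k$,
\begin{equation}\label{e.monotone}
\psi_B(q';x)-\psi_B(q;x)\geq\|q'-q\|_{L^1}\int_0^1\big(\partial_x\psi_B(q+u(q'-q);x)\big)^2\,\d u.
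\end{equation}
We have $-|B|\leq\partial_x^2\psi_B\leq0$. Together with \eqref{e.lip}, this shows that $\partial_x\psi_B(\cdot\,;x)$ is continuous in $L^1$. By approximation, \eqref{e.monotone} holds for all $q\leq q'$ in $\cQ_\infty$.

Let $m=-\partial_x\sP_B(p,x)$, and suppose that $p(0)<r<m^2$. For $u\in[0,1]$, set
\[
p^u=(1-u)p+u\max(p,r),\qquad q^u=t\xi'(p^u).
\]
The path $p$ is right-continuous and $\xi'$ is strictly increasing on $\R_+$, so $\|q^u-q^0\|_{L^1}>0$ for $u>0$. Wherever $p^u\neq p$, we have $p\leq p^u\leq r$, and thus $\theta(p^u)-\theta(p)\leq r(\xi'(p^u)-\xi'(p))$. With \eqref{e.monotone}, this gives
\[
\sP_B(p^u,x)-\sP_B(p,x)\geq(m^2-r-o(1))\|q^u-q^0\|_{L^1}\qquad\text{as }u\to0,
\]
which contradicts the maximality of $p$.
\end{proof}

\section{Proofs of the rounding results}\label{s.low}

In this section, $\Lambda$ is a cube whose side is a power of two and is at least $2^K$, where $K\geq1$. For $0\leq k\leq K$, let $\mathcal D_k$ be its partition into cubes of side $2^k$. Let $(\eta_i)_{i\in\Lambda}$ be independent standard Gaussian vectors in $\R^D$, independent of $\chi$, and let $\cF_B$ be generated by $(\eta_i,\chi_i)_{i\in B}$.

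The following lemma is a variant of the argument of \cite{AW}. The idea of shifting the field in a cube by an amount of order $|B|^{-1/2}$ at many scales, which leads to an iterated logarithm, is taken from \cite{DHP}.

\begin{lemma}\label{l.AW}
Let $\Gamma(\eta,\chi)$ be bounded, measurable and continuously differentiable in $\eta$, with $|\nabla_{\eta_i}\Gamma|\leq2$ for every $i$. Set
\[
\Delta=\frac1{|\Lambda|}\sum_{i\in\Lambda}\E[a_i\cdot\nabla_{\eta_i}\Gamma].
\]
Say that $k$ is \emph{$M$-controlled} if, for every $B\in\mathcal D_k$, the function $\Gamma_B=\E[\Gamma\,|\,\cF_B]$ takes its values in an interval of length $M|B|^{1/2}$.
\begin{enumerate}
\item If some $k\leq K$ is $M$-controlled, then $\Delta\leq M$.
\item If every $k\leq K$ is $M$-controlled, then $\Delta\leq C(M+1)/\sqrt{\log(K+1)}$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau_i=a_i\cdot\nabla_{\eta_i}\Gamma$ and $T_B=|B|^{-1}\sum_{i\in B}\E[\tau_i\,|\,\cF_B]$. For each $k$, the average of $\E T_B$ over $B\in\mathcal D_k$ is $\Delta$. If $k$ is $M$-controlled, Gaussian integration by parts gives
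\[
|B|\,\E T_B=\E\Big[(\Gamma_B-\E\Gamma_B)\sum_{i\in B}a_i\cdot\eta_i\Big]\leq M|B|,
\]
which proves (1).

For (2), we first find a scale at which $T_B$ is concentrated. Let $V_k^2$ be the average of $\Var T_B$ over $B\in\mathcal D_k$, and let $V_{-1}=0$. For $i\in B\in\mathcal D_k$, let $\tau_{i,k}=\E[\tau_i\,|\,\cF_B]$, and let $\tau_{i,-1}=\E\tau_i$. For each $i$, this is a martingale in $k$ bounded by $2$. So the numbers
\[
d_k^2=\frac1{|\Lambda|}\sum_{i\in\Lambda}\E(\tau_{i,k}-\tau_{i,k-1})^2
\]
satisfy $\sum_kd_k^2\leq4$. For $k\geq1$ and $B\in\mathcal D_k$, the quantity $|B|^{-1}\sum_{i\in B}\tau_{i,k-1}$ is the average of the $2^\nu$ independent variables $T_{B'}$, where $B'\in\mathcal D_{k-1}$ and $B'\subseteq B$. The triangle inequality yields $V_k\leq2^{-\nu/2}V_{k-1}+d_k$, which also holds for $k=0$. Hence $\sum_kV_k^2\leq4(1-2^{-1/2})^{-2}\leq49$, and we can fix $k\leq K$ with $V_k\leq7/\sqrt{K+1}$.

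For $B\in\mathcal D_k$, let $\eta_i^u=\eta_i+u|B|^{-1/2}a_i$ for $i\in B$. Since $\frac{\d}{\d u}\Gamma_B(\eta^u)=|B|^{1/2}T_B(\eta^u)$, we have $\int_0^\lambda T_B(\eta^u)\,\d u\leq M$ for every $\lambda>0$. The shift has Euclidean norm at most $u$. So the density of the law of $(\eta^u,\chi)$ with respect to that of $(\eta,\chi)$ has second moment at most $e^{u^2}$, and
\[
\E T_B(\eta^u)\geq\E T_B-e^{u^2/2}\sqrt{\Var T_B}.
\]
Integrating over $u\in[0,\lambda]$ and averaging over $B$, we obtain $\Delta\leq M/\lambda+e^{\lambda^2/2}V_k$. For $\lambda^2=\frac12\log(K+1)$, the last term is at most $7(K+1)^{-1/4}$, and (2) follows.
\end{proof}

We apply the lemma as follows. Suppose that $q\in\cQ_\infty$ satisfies $q(0)\geq s>0$. Then $w^q$ has the law of $\sqrt s\,\eta+w^{q-s}$. Let $\hat X_\Lambda(v)$ be $X_\Lambda(q-s;v)$ with $U_\Lambda$ replaced by $U_\Lambda-s|\sigma|^2$. It still satisfies \eqref{e.add}, we have $|\nabla_{v_i}\hat X_\Lambda|\leq1$, and
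\[
\psi_\Lambda(q;x)=-\frac1{|\Lambda|}\E\hat X_\Lambda(xa+\sqrt{2s}\,\eta).
\]
For $y<y'$, define
\begin{equation}\label{e.Gamma}
\Gamma=\frac1{\sqrt{2s}}\Big(\hat X_\Lambda(y'a+\sqrt{2s}\,\eta)-\hat X_\Lambda(ya+\sqrt{2s}\,\eta)\Big).
\end{equation}
This function is as in Lemma~\ref{l.AW}, with
\begin{equation}\label{e.Delta}
\Delta=\partial_x\psi_\Lambda(q;y)-\partial_x\psi_\Lambda(q;y').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.rounding}]
Fix $x_1<x_2$ with $\delta=x_2-x_1\leq\sqrt t/3$, and define $K\geq1$ by $2^K\leq\sqrt t/\delta<2^{K+1}$. Recalling \eqref{e.C1}, set $m_j=-\varphi_\Lambda'(x_j)$ and $J=m_2-m_1\in[0,2]$. We bound $J$ uniformly in $\Lambda$, and we may assume that $J>0$. One of $|m_1|$ and $|m_2|$ is at least $J/2$. Replacing $(a,x_1,x_2)$ by $(-a,-x_2,-x_1)$ if necessary, we assume that $|m_1|\geq J/2$.

Let $p$ maximize $\sP_\Lambda(\cdot,x_1)$, and let $q=t\xi'(p)$. We have $\sP_\Lambda(p,\cdot)\leq\varphi_\Lambda$ with equality at $x_1$, so $\partial_x\psi_\Lambda(q;x_1)=-m_1$. By Lemma~\ref{l.field},
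\[
q(0)\geq s:=t\xi'(J^2/4)\geq t\kappa c_\kappa(J/2)^{2\kappa-2}.
\]
The concavity of $\psi_\Lambda(q;\cdot)$ and of $\varphi_\Lambda$ gives
\begin{align*}
2\delta\,\partial_x\psi_\Lambda(q;x_1+2\delta)&\leq\sP_\Lambda(p,x_1+2\delta)-\sP_\Lambda(p,x_1)\\
&\leq\varphi_\Lambda(x_1+2\delta)-\varphi_\Lambda(x_1)\leq-\delta(m_1+m_2).
\end{align*}
Take $y=x_1$ and $y'=x_1+2\delta$ in \eqref{e.Gamma}. By \eqref{e.Delta} and the last display, $\Delta\geq J/2$.

Let $B\subseteq\Lambda$ be a cube of side $\ell\leq2^K$. By \eqref{e.add}, the function $\sqrt{2s}\,\Gamma$ is within $2b\ell^{\nu-1}+2\delta\ell^\nu$ of the corresponding difference for $\hat X_{\Lambda\setminus B}$, which is independent of $\cF_B$. We have $\delta\ell\leq\sqrt t$, and $\ell^{\nu-1}\leq|B|^{1/2}$ because $\nu\leq2$. So every $k\leq K$ is $M$-controlled, with
\[
M=\frac{4(b+\sqrt t)}{\sqrt{2s}}\leq C\Big(1+\frac b{\sqrt t}\Big)J^{1-\kappa}.
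\]
Since $J\leq2$ and $K+1\geq\log(\sqrt t/\delta)$, Lemma~\ref{l.AW}(2) yields
\[
J^\kappa\leq C\Big(1+\frac b{\sqrt t}\Big)\big(\log\log(\sqrt t/\delta)\big)^{-1/2},
\]
where $C$ depends only on $\xi$.

Now let the side of $\Lambda$ tend to infinity. By concavity, $\varphi_\Lambda'\to\varphi'$ wherever $\varphi$ is differentiable. Thus \eqref{e.modulus} holds for pairs of such points. Letting them approach any given point from both sides shows that $\varphi$ is differentiable everywhere, and \eqref{e.modulus} follows in general. Finally, if $\varphi^*$ were affine with slope $x$ on an interval of positive length, that interval would be contained in the subdifferential of $-\varphi$ at $x$. This is impossible, so $I$ is strictly convex on its domain.
\end{proof}

Under a continuous symmetry, the boundary term $\ell^{\nu-1}$ improves to $\ell^{\nu-2}$. As in \cite{AW}, this comes from two opposite slow rotations, a device of Pfister \cite{Pfi}.

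\begin{proof}[Proof of Theorem~\ref{t.continuous}]
Fix $x\in(0,1/4]$, and define $K\geq1$ by $2^K\leq x^{-1/2}<2^{K+1}$. Let $m=-\varphi_\Lambda'(x)$. As $\varphi_\Lambda$ is even and concave, we have $0\leq\varphi_\Lambda(0)-\varphi_\Lambda(x)\leq xm$. It therefore suffices to bound $m^\kappa$ uniformly in $\Lambda$, and we may assume that $m>0$.

Let $p$ maximize $\sP_\Lambda(\cdot,x)$, and let $q=t\xi'(p)$. As before, $\partial_x\psi_\Lambda(q;x)=-m$ and $q(0)\geq s:=t\xi'(m^2)\geq t\kappa c_\kappa m^{2\kappa-2}$. Take $y=-x$ and $y'=x$ in \eqref{e.Gamma}. Since $\psi_\Lambda(q;\cdot)$ is even, we have $\Delta=2m$.

Let $B\subseteq\Lambda$ be a cube of side $\ell\leq2^K$. Set $\vartheta_i=\pi(1-\mathrm{dist}_\infty(i,B)/\ell)_+$, let $O_i$ be the rotation by $\vartheta_i$ in the plane of $e_1$ and $e_2$, and write $Ov=(O_iv_i)_{i\in\Lambda}$. The matrix $O_i^{-1}O_j+O_iO_j^{-1}-2\,\mathrm{Id}$ has operator norm $2-2\cos(\vartheta_i-\vartheta_j)$. Hence
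\[
U_\Lambda(O\sigma)+U_\Lambda(O^{-1}\sigma)-2U_\Lambda(\sigma)\geq-\beta\sum_{i\sim j}(\vartheta_i-\vartheta_j)^2\geq-C\beta\ell^{\nu-2}.
\]
The measure $P_1^{\otimes\Lambda}$ and the law of the cascade field are invariant under $O$. So $\hat X_\Lambda(O^{\pm1}v)$ is obtained from $\hat X_\Lambda(v)$ by replacing $U_\Lambda(\sigma)$ with $U_\Lambda(O^{\pm1}\sigma)$. The Cauchy--Schwarz inequality in \eqref{e.X} then gives
\begin{equation}\label{e.MW}
\hat X_\Lambda(Ov)+\hat X_\Lambda(O^{-1}v)\geq2\hat X_\Lambda(v)-C\beta\ell^{\nu-2}.
\end{equation}

Let $g(\eta_B)=\E[\hat X_\Lambda(xa+\sqrt{2s}\,\eta)\,|\,\cF_B]$, and let $\mathsf R$ be the rotation by $\pi$ in the same plane. On $B$, both $O_i$ and $O_i^{-1}$ equal $\mathsf R$. Outside $B$, they preserve the law of $\eta_i$. They move $xa_i$ at no more than $(3\ell)^\nu$ sites. Taking $v=xa+\sqrt{2s}\,\eta$ in \eqref{e.MW} and conditioning on $\cF_B$, we get
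\[
g(\eta_B)-g(\mathsf R\eta_B)\leq C\beta\ell^{\nu-2}+2x(3\ell)^\nu\leq C(1+\beta)\ell^{\nu-2}.
\]
Replacing $\eta_B$ by $\mathsf R\eta_B$ gives the same bound for the absolute value. Since $\hat X_\Lambda$ is invariant under applying $\mathsf R$ at all sites, and $\mathsf Re_1=-e_1$, the left side equals $\sqrt{2s}\,\Gamma_B$. So each $k\leq K$ is $M_k$-controlled, with
\[
M_k=C(\beta,t,\xi)\,m^{1-\kappa}\,2^{k(\nu/2-2)}.
\]
If $\nu\leq3$, Lemma~\ref{l.AW}(1) with $k=K$ gives $m^\kappa\leq Cx^{1-\nu/4}$. If $\nu=4$, Lemma~\ref{l.AW}(2) gives $m^\kappa\leq C/\sqrt{\log(K+1)}$, and $K+1\geq\frac12\log(1/x)$.
\end{proof}

\section{Proof of the persistence of order}\label{s.high}

We now consider the Ising ferromagnet with $\nu\geq3$ and $\beta>\beta_c$. We write $m_0=m_*(\beta,0)$ and fix $\delta\in(0,m_0)$. The constants $C,c>0$ depend only on $\nu$.

Let $\bP$ be the Edwards--Sokal coupling for the plus state on $\Z^\nu$, with expectation $\bE$; see \cite{Gri}. Under $\bP$, the edge configuration $\omega$ has the wired random-cluster law with edge parameter $1-e^{-2\beta}$ and cluster weight $2$. Given $\omega$, the spins are $+1$ on infinite clusters, and the finite clusters receive independent uniform signs.

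Distances are measured in the supremum norm. For $v\in\Z^\nu$, let $B_v=\ell v+\Lambda_\ell$, and let $B_v^r$ be the union of the $B_w$ with $|w-v|_\infty\leq r$. For a set $V$, let $B_V=\bigcup_{v\in V}B_v$. We call the indices $v$ \emph{vertices} and the points of the blocks \emph{sites}. Two vertices are \emph{adjacent} if they are at distance one, and connectivity of sets of vertices refers to this relation.

A site is \emph{long} if an open path joins it to a site at distance $\ell$. A vertex $v$ is \emph{good} if $B_v$ contains at least $(m_0-\delta)\ell^\nu$ long sites, and all long sites of $B_v^1$ are joined by open paths within $B_v^2$. Otherwise, it is \emph{bad}. This depends only on the edges in $B_v^2$. The \emph{sign} of a good vertex is the common spin of the long sites in its block. For adjacent good vertices, these sites lie in one cluster, so the signs agree.

Let $\rho$ be the largest probability that $v$ is bad under the random-cluster measure on $B_v^3$, over all boundary conditions. Then
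\begin{equation}\label{e.pisztora}
\rho\to0\qquad\text{as }\ell\to\infty.
\end{equation}
Indeed, by \cite[Theorems~1.2 and~3.1]{Pis}, the following holds with probability tending to one, uniformly in the boundary condition: $B_v$ contains a crossing cluster with at least $(m_0-\delta)\ell^\nu$ sites, and $B_v^2$ has a crossing cluster that contains every open path in $B_v^2$ of diameter at least $\ell/2$. These two properties imply that $v$ is good. Here we use that the slab threshold equals $\beta_c$ \cite{Bod1}, and that the free and wired percolation densities both equal $m_0$ \cite{Bod2}.

For a finite set of vertices $V$, let $\cE(V)$ be the set of edges contained in some $B_v^3$ with $v\in V$. At least $|V|/7^\nu$ of these boxes are pairwise disjoint. By the domain Markov property,
\begin{equation}\label{e.bad}
\bP\big(\text{every }v\in V\text{ is bad}\ \big|\ \omega\text{ outside }\cE(V)\big)\leq\rho^{|V|/7^\nu}.
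\end{equation}

The \emph{hull} of a finite connected set $\gamma$ is the complement of the infinite component of $\gamma^c$. We say that $\gamma$ \emph{surrounds} the vertices of its hull. We use the following fact \cite[Lemma~2]{Tim}: for each component $V$ of $\gamma^c$, the vertices of $V$ adjacent to $\gamma$ form a connected set.

A \emph{contour} is a pair $(\gamma_0,A)$, where $\gamma_0$ is a finite nonempty set whose $5$-neighborhood $\gamma$ is connected, and $A$ is a possibly empty union of finite components of $\gamma^c$. Its \emph{size} is $k=|\gamma|\leq11^\nu|\gamma_0|$, and it surrounds $v$ if $\gamma$ does. Let $\cL$ be the set of vertices outside $\gamma$ and adjacent to it. The contour \emph{occurs} if all vertices of $\gamma_0$ are bad, all vertices of $\cL$ are good, and their signs are $-1$ on $\cL\cap A$ and $+1$ on $\cL\setminus A$. If $\gamma$ surrounds $v$, it lies within distance $k$ of $v$. Since $|\cL|\leq3^\nu k$, at most $e^{Ck}$ contours of size $k$ surround $v$.

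\begin{lemma}\label{l.contour}
If $\rho$ is small enough, then $\bP$-almost surely, every vertex is either good with sign $+1$ or surrounded by a contour that occurs.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the $5$-neighborhood of the set of bad vertices. By \eqref{e.bad}, a given set of $k$ vertices is contained in $\mathcal T$ with probability at most $C^k\rho^{ck}$. So for small $\rho$, almost surely, the components of $\mathcal T$ are finite and each vertex is surrounded by finitely many of them. Call a vertex \emph{exterior} if no component surrounds it. Exterior vertices are good.

The hulls of two distinct components are either nested, or disjoint and non-adjacent. Hence the outer boundary of a maximal hull is a connected set of exterior vertices. Take a half-line starting at an exterior vertex, and replace each passage through a maximal hull by a detour along its outer boundary. This gives an infinite connected set of good vertices. The long sites in their blocks lie in one infinite cluster. So exterior vertices have sign $+1$.

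If $v$ is not exterior, let $\gamma$ be the component of $\mathcal T$ with the largest hull containing $v$, and let $\gamma_0$ be its set of bad vertices. Then $\gamma$ is the $5$-neighborhood of $\gamma_0$, and the vertices of $\cL$ are good. For each component $V$ of $\gamma^c$, the sign is constant on the connected set $\cL\cap V$, and it is $+1$ if $V$ is infinite. Take for $A$ the union of the components where it is $-1$.
\end{proof}

For a set of vertices $A$, let $\sigma^A$ be obtained from $\sigma$ by flipping the spins in $B_A$.

\begin{lemma}\label{l.peierls}
Let $E$ be the event that a given contour $(\gamma_0,A)$ of size $k$ occurs. For every bounded $f\geq0$ that depends only on finitely many spins, all outside $B_\gamma$, we have
\[
\bE[\one_Ef(\sigma^A)]\leq\hat\rho^{\,k}\,\bE[f(\sigma)],\qquad\text{where }\hat\rho=2^{3^\nu}\rho^{1/77^\nu}.
\]
\end{lemma}

\begin{proof}
Let $\cE=\cE(\gamma_0)$, and let $\cG$ be the set of long sites in $B_\cL$. The vertices of $\cL$ are at distance $6$ from $\gamma_0$. So $\cG$, and the event that all of $\cL$ is good, are determined by the edges outside $\cE$. We will use the following observation.
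\begin{itemize}
\item[$(\ast)$] Let $V$ be a component of $\gamma^c$. An open path that starts in $B_V$, and ends either at an endpoint of $\cE$ or in $B_{V'}$ for another component $V'$, visits $\cG\cap B_V$ before it first leaves $B_V$.
\end{itemize}
Indeed, its last site before leaving $B_V$ lies in some $B_w$ with $w\in\cL\cap V$. The path later reaches a block whose index is at distance at least two from $w$, so this site is long.

Define $g(\omega)=\bE[f(\sigma)\,|\,\omega,\ \sigma\equiv1\text{ on }\cG]$. Under this conditional law, the clusters that are infinite or meet $\cG$ have sign $+1$, and the others have independent uniform signs.

\emph{The function $g$ does not depend on the edges in $\cE$.} Consider a site outside $B_\gamma$, and its cluster after the edges of $\cE$ are closed. If this cluster meets $\cG$, the spin of the site is $+1$. Otherwise, by $(\ast)$, it contains no endpoint of $\cE$, so it is a cluster of $\omega$ whatever the state of the edges in $\cE$.

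\emph{If $\bP(E\,|\,\omega)>0$, then $\bE[f(\sigma^A)\,|\,\omega,E]=g(\omega)$.} Given $\omega$, the event $E$ only prescribes the signs of the clusters that meet $\cG$. Let $i\in B_V$ be a site of such a cluster. By $(\ast)$, the cluster meets $\cG\cap B_V$. So $\sigma_i=-1$ exactly when $V\subseteq A$, and $\sigma_i^A=1$. Now take a cluster that avoids $\cG$. By $(\ast)$, it meets $B_V$ for at most one component $V$. If the cluster is finite, then $\sigma^A$ is constant on its part outside $B_\gamma$, with an independent uniform sign. If it is infinite, then $V$ is the infinite component, and no spin of the cluster is flipped.

Using these two facts and \eqref{e.bad}, we obtain
\[
\bE[\one_Ef(\sigma^A)]\leq\bE[\one_{\{\gamma_0\text{ bad}\}}\one_{\{\cL\text{ good}\}}\,g]\leq\rho^{k/77^\nu}\,\bE[\one_{\{\cL\text{ good}\}}\,g].
\]
When $\cL$ is good, at most $|\cL|\leq3^\nu k$ clusters meet $\cG$. In that case $g(\omega)\leq2^{3^\nu k}\,\bE[f(\sigma)\,|\,\omega]$, which completes the proof.
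\end{proof}

We now add the disorder. Write $H=\sqrt{2t}H_N$, realized as
\[
H(\sigma)=\sum_{r\geq\kappa}\sqrt{2tc_rN^{1-r}}\sum_{i_1,\dots,i_r\in\Lambda_n}W_{i_1\dots i_r}\sigma_{i_1}\cdots\sigma_{i_r}
\]
with independent standard Gaussian coefficients. For a finite set of vertices $V$, let $H^V$ be the sum of the terms with no index in $B_V$. The field $H-H^V$ is independent of $H^V$, and its variance at every $\sigma$ is
\[
2tN\big(\xi(1)-\xi(1-|B_V\cap\Lambda_n|/N)\big)\leq\eps^2|V|,\qquad\text{where }\eps^2=2t\xi'(1)\ell^\nu.
\]
Let $\mu$ be a probability measure on spin configurations that depends on the disorder only through $H^V$. By Jensen's inequality and the variance bound, conditionally on $H^V$,
\begin{equation}\label{e.gauss}
\log\int e^{H-H^V}\d\mu\ \text{ has mean in }[0,\eps^2|V|/2]\text{ and is }\eps\sqrt{|V|}\text{-Lipschitz}
\end{equation}
as a function of the remaining coefficients.

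Set $Z(A)=\bE[e^{H(\sigma^A)}]$. The next lemma adapts the main estimate of \cite{DiZh}. The multiscale counting in its proof is due to Chalker \cite{Cha} and to Fisher, Fr\"ohlich and Spencer \cite{FFS}.

\begin{lemma}\label{l.chain}
Let $\mathcal A_k$ be the family of the sets $A$ in contours of size $k$ that surround a given vertex $v$. If $\eps\leq c$, then for all $n$ and $k$,
\[
\P\Big(\max_{A\in\mathcal A_k}\log\frac{Z(A)}{Z(\emptyset)}>k\Big)\leq Ck\,e^{-ck^{1/3}/\eps^2}.
\]
\end{lemma}

\begin{proof}
Let $A,A'$ be distinct finite sets, and let $V=A\triangle A'$. We have $H^V(\sigma^A)=H^V(\sigma^{A'})$. The fields $(H-H^V)(\sigma^A)$ and $(H-H^V)(\sigma^{A'})$ have the same law. So $\log Z(A)-\log Z(A')$ is centered given $H^V$. By \eqref{e.gauss} and Gaussian concentration,
\begin{equation}\label{e.increment}
\P\big(\log Z(A)-\log Z(A')>u\big)\leq\exp\Big(-\frac{u^2}{8\eps^2|A\triangle A'|}\Big),\qquad\forall u>0.
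\end{equation}

Let $A\in\mathcal A_k$, and let $\partial A$ be the set of nearest-neighbor edges between $A$ and $A^c$. Each of them has an endpoint in $\gamma$, so $|\partial A|\leq2\nu k$. Let $A_j$ be the union of the dyadic cubes of side $2^j$ that have more than half of their vertices in $A$. Then $A_0=A$. The isoperimetric inequality in each cube gives $|A\triangle A_j|\leq C2^jk$.

We count the possible sets $A_j$. Suppose that two dyadic cubes $Q,Q'$ of side $2^j$ share a face, and exactly one of them lies in $A_j$. Both $A$ and $A^c$ fill at least a quarter of $Q\cup Q'$, so this box contains at least $c2^{j(\nu-1)}$ edges of $\partial A$. There are thus at most $M=\lfloor Ck2^{-j(\nu-1)}\rfloor$ such pairs, and they determine the finite set $A_j$. In particular, $A_j=\emptyset$ unless $2^j\leq C\sqrt k$.

If $M\geq1$, mark a vertex of $\gamma$ in each pair. It determines the pair up to $C$ choices. Some walk from $v$ with at most $3k$ steps visits all of $\gamma$. List the marked vertices in the order of this walk, with repetitions so that there are $M$ entries. The increments of the list have total $\ell^1$ norm at most $3\nu k$, so there are at most $2^{\nu M}\binom{3\nu k+\nu M}{\nu M}$ lists. It follows that $(A_j,A_{j+1})$ takes at most $\exp(C(j+1)k2^{-j(\nu-1)})$ values as $A$ ranges over $\mathcal A_k$.

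Apply \eqref{e.increment} to each pair $(A_j,A_{j+1})$ with $u=k/(2(j+1)^2)$. These thresholds sum to less than $k$, so the probability in the statement is at most
\[
\sum_{j:\,2^j\leq C\sqrt k}\exp\Big(C(j+1)k2^{-j(\nu-1)}-\frac{ck2^{-j}}{\eps^2(j+1)^4}\Big).
\]
Since $\nu\geq3$, for small $\eps$ the first term in the exponent is at most half of the second in absolute value, for all $j$. Finally, $k2^{-j}(j+1)^{-4}\geq ck^{1/3}$ in the range of the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.order}]
Gaussian integration by parts gives $|\partial_t\E F_N^G|\leq\xi(1)$. By \eqref{e.mstar}, $m_*(\beta,\cdot)$ is then an infimum of continuous functions, so $\limsup_{t\to0}m_*(\beta,t)\leq m_0$.

For the lower bound, let $\la\cdot\ra^+=\bE[\,\cdot\,e^H]/Z(\emptyset)$. The marginal of the plus state on $\Lambda_n$ has density $e^{O(n^{\nu-1})}$ with respect to the Ising measure with free boundary condition. Hence $\varphi(0)-\varphi(x)=\lim\frac1N\E\log\la e^{xNm_N}\ra^+$, and Jensen's inequality gives
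\begin{equation}\label{e.jensen}
m_*(\beta,t)\geq\limsup_{n\to\infty}\E\la m_N\ra^+.
\end{equation}

\emph{Most blocks have sign $+1$.} Let $E$ be the event that a contour $(\gamma_0,A)$ of size $k$ occurs, and assume that $\bP(E)>0$. Set
\[
Y=\log\frac{\bE[\one_Ee^{H(\sigma)}]}{\bE[\one_Ee^{H^\gamma(\sigma)}]}-\log\frac{\bE[e^{H(\sigma^A)}]}{\bE[e^{H^\gamma(\sigma^A)}]}.
\]
Lemma~\ref{l.peierls} with $f(\sigma)=e^{H^\gamma(\sigma^A)}$ yields
\[
\la\one_E\ra^+\leq\hat\rho^{\,k}\,e^Y\,\frac{Z(A)}{Z(\emptyset)}.
\]
Both terms of $Y$ are of the form \eqref{e.gauss}, so $\P(Y>k)\leq e^{-k/(32\eps^2)}$ when $\eps\leq1$. Let $\mathcal N_v$ be the event that $v$ is bad or has sign $-1$. By Lemmas~\ref{l.contour} and~\ref{l.chain} and a union bound,
\[
\E\la\one_{\mathcal N_v}\ra^+\leq\sum_{k\geq1}\Big(e^{Ck}\hat\rho^{\,k}e^{2k}+e^{Ck-k/(32\eps^2)}+Ck\,e^{-ck^{1/3}/\eps^2}\Big).
\]
By \eqref{e.pisztora}, we can fix $\ell$ so large that Lemma~\ref{l.contour} applies and the first terms sum to at most $\delta$. With $\ell$ fixed, $\eps\to0$ as $t\to0$. So for small $t$, we have $\E\la\one_{\mathcal N_v}\ra^+\leq2\delta$ for all $n$ and $v$. Consequently,
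\begin{equation}\label{e.long}
\ell^{-\nu}\sum_{i\in B_v}\E\la\sigma_i\one_{\{i\text{ long}\}}\ra^+\geq m_0-\delta-2\,\E\la\one_{\mathcal N_v}\ra^+\geq m_0-5\delta.
\end{equation}

\emph{The other sites contribute little.} Let $V$ consist of $v$ and its adjacent vertices, and let $\mu$ be the probability measure proportional to $e^{H^V}\d\bP$. If $i\in B_v$ is not long, its cluster is contained in $B_V$, and $H^V$ does not depend on the sign of this cluster. So $\sigma_i\one_{\{i\text{ not long}\}}$ has mean zero under $\mu$. The relative entropy of $\mu$ with respect to $\la\cdot\ra^+$ is
\[
\log\int e^{H-H^V}\d\mu-\int(H-H^V)\,\d\mu,
\]
and its expectation is at most $3^\nu\eps^2/2$ by \eqref{e.gauss}. Pinsker's inequality gives
\[
\big|\E\la\sigma_i\one_{\{i\text{ not long}\}}\ra^+\big|\leq3^{\nu/2}\eps.
\]
We combine this with \eqref{e.long}, sum over the blocks contained in $\Lambda_n$, and use \eqref{e.jensen}. This shows that $\liminf_{t\to0}m_*(\beta,t)\geq m_0-5\delta$. Since $\delta$ is arbitrary, the proof is complete.
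\end{proof}

\end{document}
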